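\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\be}{\mathbf{e}}

\title{Choosing a Team Alongside GenAI: A Short Proof of Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Generative AI (GenAI) can fill any vacant role, a manager must decide which workers are worth their share of the revenue. Taitler and Ben-Porat model this decision and state that it is NP-complete. Their reduction from the clique problem tunes the shares so that a cubic polynomial peaks at the desired team size. We give a shorter reduction in which nothing is optimized: the manager profits only from teams of at most $k$ workers, and a worker exerts effort only alongside $k-1$ working partners. The profitable teams are therefore exactly the $k$-cliques. This proves strong NP-hardness and, unless $\mathrm{P}=\mathrm{NP}$, rules out every multiplicative approximation. The original statement leaves the input format open. We prove membership in NP for explicitly tabulated instances, which include those of both reductions, and show that it fails for costs given by circuits unless $\mathrm{NP}=\mathrm{coNP}$.
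\end{abstract}

\section{Introduction}

Generative AI gives a manager an alternative to hiring. A role can go to a worker, who claims part of the revenue, or to a tool that claims nothing. These choices interact, because the effort a worker finds worthwhile depends on who else is working.

Taitler and Ben-Porat~\cite{TB} study this interaction as a two-stage game, in which the manager picks a coalition and its members then pick their efforts. Their main complexity result~\cite[Theorem~4.2]{TB} states that finding the best coalition is NP-complete. To detect a clique of size $k$, they make effort free and give each worker the share $\frac{2k-1}{k(3k-2)}$. They bound the manager's utility by a cubic in the coalition size, locate the maximum of the cubic in a separate lemma using its first and second derivatives, and then examine the case of equality. The workers' incentives play no part in that argument. Can the incentives identify the clique by themselves?

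\paragraph{Our contribution}
We show that they can. We give each worker the share $\frac{1}{k+1}$, and choose a linear cost that makes effort worthwhile only with at least $k-1$ working neighbors. The proof then rests on one fact: a nonempty graph with at most $k$ vertices and minimum degree at least $k-1$ is a $k$-clique. It needs no calculus, no bound on the number of edges, and no comparison between coalitions of different sizes. The reduction keeps the features of the original one, namely small numbers, equal shares and a quadratic benefit. It also has continuous contributions and strictly increasing costs, and it shows that no multiplicative approximation is possible unless $\mathrm{P}=\mathrm{NP}$.

We also supply the other half of NP-completeness. The proof in~\cite{TB} treats hardness only, and does not say how the functions in an instance are encoded. Membership in NP is immediate if a given coalition can be evaluated in polynomial time. We prove that this is so for \emph{explicit} instances (Definition~\ref{def:explicit}), which cover all rational piecewise linear data given by tables, as well as both reductions. Some such convention is needed, since the problem becomes coNP-hard when costs may be given by circuits.

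\subsection{Related Work}

The model and the theorem are due to Taitler and Ben-Porat~\cite{TB}, and we keep their encoding of a graph by one player per vertex and one monomial per edge. A later revision~\cite{TBrev} states the result as NP-hardness, again by a clique reduction, and requires continuous contributions and continuous, strictly increasing costs. Our hard instances satisfy the assumptions of both versions. Our comparison of proofs refers to the August 2025 text; we have not examined the appendix of the revision.

The closest arguments come from contract and incentive design, where the shares are chosen rather than fixed. Deo-Campo Vuong, Dughmi, Patel and Prasad~\cite{DDPP} reduce the clique problem to deciding whether a principal with a graph-based reward can earn positive utility, using Tur\'an's theorem. Ohayon, Taitler and Ben-Porat~\cite{OTB} give a clique reduction for a content creation game in which, under every feasible allocation, the active players form a clique. Thus, both the gap between zero and positive utility and the idea of forcing the active players into a clique have appeared before. Our contribution is a direct way to obtain them in the coalition problem of~\cite{TB}. For additive rewards, D\"utting, Ezra, Feldman and Kesselheim~\cite[Proposition~C.1]{DEFK} give a short reduction from Partition. That route would give only weak NP-hardness here, as linear instances admit a pseudo-polynomial algorithm~\cite[Theorem~4.4]{TB}.

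Our effort game is a continuous version of the network engagement game whose greatest equilibrium is a core of the graph; see Bhawalkar et al.~\cite{BKLRS}. Computing a greatest equilibrium by iterating best responses from the top is the method of Topkis~\cite{Topkis}, and we prove the case that we need. The only results we use without proof are the NP-completeness of the clique problem~\cite{Karp} and of Boolean satisfiability~\cite{Cook}.

\section{Model}\label{sec:model}

We recall the Managed Shared Benefit game of~\cite{TB}. A manager, called Principal, chooses a coalition $\cC$ from the players $\cN=\{1,\dots,N\}$. Each player $i$ then chooses an effort $e_i\in[0,1]$. In the coalition problem of~\cite{TB} every player uses GenAI, so we leave that choice out of the notation.

\paragraph{Costs and contributions}
Player $i$ has a nondecreasing cost function $c_i:[0,1]\to\mathbb{R}$ and a nondecreasing contribution function $s_i:[0,1]\to\mathbb{R}_{\ge0}$. Role $i$ contributes $x_i=s_i(e_i)$ if $i\in\cC$. Otherwise GenAI fills the role, and $x_i=s_i(0)$.

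\paragraph{Shared benefit}
The contributions produce the benefit $f(\be,\cC)=F(x_1,\dots,x_N)$, where $F$ is a multilinear polynomial with nonnegative coefficients.

\paragraph{Utilities}
Player $i$ has a fixed share $\theta_i\in[0,1]$, paid only if $i$ is selected. The players and Principal receive
\[
U_i(\be,\cC)=\mathbf{1}_{\{i\in\cC\}}\,\theta_i f(\be,\cC)-c_i(e_i),
\qquad
W(\be,\cC)=\Bigl(1-\sum_{i\in\cC}\theta_i\Bigr)f(\be,\cC).
\]
Given $\cC$, the players play the \emph{dominant equilibrium} $\sigma^\star(\cC)$, which is the coordinatewise greatest pure Nash equilibrium (PNE) of the effort game.

\subsection{Structure of the input}

A claim about NP requires a finite description of the game. We use the following one.

\begin{definition}[Explicit instance]\label{def:explicit}
An \emph{explicit instance} lists, using rational numbers,
\begin{enumerate}
\item the shares $\theta_i$, and the monomials of $F$ with their coefficients;
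\item for each player $i$, effort levels $0=t_{i,0}<\dots<t_{i,m_i}=1$ and the values of $s_i$ and $c_i$ at these levels.
\end{enumerate}
On each closed interval between consecutive levels, $s_i$ is required to be convex and $c_i$ concave.
\end{definition}

Linear interpolation of the listed values meets this requirement. So do the functions $s_i(e)=\mathbf{1}_{\{e=1\}}$ and $c_i=0$ in the reduction of~\cite{TB}, with levels $0$ and $1$. The proof of Lemma~\ref{lem:eval} shows that $\sigma^\star(\cC)$ depends only on the listed data.

\subsection{Example}

The following small game displays the mechanism behind our reduction.

\begin{example}\label{ex}
Take four players with $\theta_i=\frac14$, $s_i(e)=e$ and $c_i(e)=\frac32e$, and let
\[
F=4(x_1x_2+x_1x_3+x_2x_3+x_3x_4).
\]
Call two players partners if they share a monomial. A unit of effort costs a selected player $\frac32$ and earns her the total effort of her selected partners, so she needs two working partners. In the triangle $\{1,2,3\}$ everyone works fully, and Principal earns $3$. In $\{2,3,4\}$, players $2$ and $4$ have one partner each and do not work, so neither does player $3$. Selecting all four players leaves Principal no share.
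\end{example}

\section{Finding The Optimal Coalition}\label{sec:main}

In this section, we determine the complexity of Principal's problem,
\begin{equation}\label{P1}
\max_{\cC\subseteq\cN} W(\sigma^\star(\cC),\cC). \tag{P1}
\end{equation}
Its decision version asks whether the maximum is at least a given rational number $T$. Complete proofs appear in Appendix~\ref{app}.

\subsection{Hardness from the players' incentives}\label{subsec:hard}

Two forces act in Example~\ref{ex}. The shares bound the size of a profitable coalition from above, and the costs bound the number of partners of a working player from below. When the two bounds meet, only a clique can satisfy both.

\begin{theorem}\label{thm:main}
The decision version of Problem~\eqref{P1} is strongly NP-hard, and on explicit instances it is NP-complete. Hardness holds even if $T=1$, $F$ is quadratic, $s_i(e)=e$, and all players have the same share and the same strictly increasing linear cost.
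\end{theorem}

\begin{proof}[Proof sketch]
Given a graph $(V,E)$ and an integer $k\ge2$, let the players be the vertices, and set
\begin{equation}\label{eq:inst}
\theta_i=\frac1{k+1},\qquad s_i(e)=e,\qquad c_i(e)=\bigl(k-\tfrac32\bigr)e,\qquad
F=(k+1)\sum_{\{i,j\}\in E}x_ix_j .
\end{equation}
Principal profits only if at most $k$ players are selected and some of them work. Every working player needs $k-1$ working neighbors, so the coalition must be a $k$-clique. Conversely, a $k$-clique sustains full effort. For membership in NP, the certificate is the coalition.
\end{proof}

Since the reduction separates positive utility from zero, it also excludes approximation.

\begin{corollary}\label{cor:approx}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds a coalition of positive utility whenever one exists, even on the instances~\eqref{eq:inst}. In particular, no such algorithm guarantees a positive fraction of the optimum, even a fraction that depends on the instance.
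\end{corollary}

\subsection{Evaluating a coalition}\label{subsec:eval}

A coalition is a valid certificate under any encoding in which $W(\sigma^\star(\cC),\cC)\ge T$ can be tested in polynomial time. The next lemma provides this test for explicit instances.

\begin{lemma}\label{lem:eval}
For every explicit instance and every coalition $\cC$, the dominant equilibrium exists, and both $\sigma^\star(\cC)$ and $W(\sigma^\star(\cC),\cC)$ can be computed in polynomial time.
\end{lemma}

One might hope for membership in NP whenever the functions of the game are easy to evaluate. The following proposition, which is not used in the proof of Theorem~\ref{thm:main}, shows that this is too much to ask.

\begin{proposition}\label{prop:conp}
Suppose that a cost function may be given by an integer $M$ in binary and a Boolean circuit computing its values at $0,\frac1M,\dots,1$, with linear interpolation in between. Then the decision version of Problem~\eqref{P1} is coNP-hard, even with one player and a strictly increasing cost. Hence, under this encoding, it is not in NP unless $\mathrm{NP}=\mathrm{coNP}$.
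\end{proposition}

\section{Discussion and Future Work}

The hardness of choosing a coalition does not depend on a fine balance between the size of the benefit and Principal's share of it. With costly effort and pairwise complementarities, it is already hard to find an affordable team in which anyone works.

In our instances, as in those of the original reduction, GenAI alone produces nothing. If instead $s_i(0)\ge\delta s_i(1)$ for all $i$ and some $\delta\in(0,1]$, and $F$ has degree $d$, then comparing monomials shows that the empty coalition earns at least a $\delta^d$ fraction of the optimum. A natural question is how far an efficient algorithm can improve on this guarantee.

\appendix

\section{Proofs Omitted From Section~\ref{sec:main}}\label{app}

\subsection{Proofs Omitted From Subsection~\ref{subsec:hard}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We reduce from the clique problem: given a simple graph $(V,E)$ and an integer $2\le k\le|V|$, it is NP-complete to decide whether there are $k$ pairwise adjacent vertices~\cite{Karp}.

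\medskip\noindent\textbf{Step 1: The instance.}
Take the game~\eqref{eq:inst} and $T=1$. This is an explicit instance with levels $0$ and $1$, and all its numerators and denominators are $O(|V|)$. Substituting into the utilities gives
\begin{align}
U_i(\be,\cC)&=e_i\Bigl[\,\sum_{j\in\cC:\,\{i,j\}\in E}e_j-\bigl(k-\tfrac32\bigr)\Bigr]+(\text{terms without }e_i)
\qquad\text{for } i\in\cC,\label{eq:U}\\
W(\be,\cC)&=\bigl(k+1-|\cC|\bigr)\sum_{\{i,j\}\in E:\ i,j\in\cC}e_ie_j.\label{eq:W}
\end{align}
A player outside $\cC$ only pays her cost, so her unique best response is $0$.

\medskip\noindent\textbf{Step 2: A $k$-clique is profitable.}
Let $\cC$ be a $k$-clique. If its members exert effort $1$ and all other players exert $0$, every bracket in~\eqref{eq:U} equals $\frac12$, so this profile is a PNE. It is the greatest one, since outsiders exert $0$ in every PNE. By~\eqref{eq:W}, Principal earns $\binom k2\ge1$.

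\medskip\noindent\textbf{Step 3: A profitable coalition is a $k$-clique.}
Let $\be$ be any PNE for $\cC$ with $W(\be,\cC)>0$. By~\eqref{eq:W}, $|\cC|\le k$ and the set $S=\{i\in\cC:e_i>0\}$ is nonempty. For $i\in S$ the bracket in~\eqref{eq:U} is nonnegative, or $i$ would deviate to $0$. Efforts are at most $1$, so $i$ has at least $k-\frac32$ neighbors in $S$, and hence at least $k-1$. Thus $k\le|S|\le|\cC|\le k$, and $\cC=S$ is a $k$-clique.

\medskip
The optimum is therefore at least $1$ if and only if the graph has a $k$-clique, which proves strong NP-hardness. On explicit instances the problem is in NP, since one can guess $\cC$ and evaluate it by Lemma~\ref{lem:eval}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Run such an algorithm on the game~\eqref{eq:inst}. If the graph has a $k$-clique, then the output has positive utility by Step~2, and is a $k$-clique by Step~3. Checking whether the output is a $k$-clique thus decides the clique problem.
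\end{proof}

\subsection{Proofs Omitted From Subsection~\ref{subsec:eval}}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
Fix $\cC$ and a profile $\be$. Since $F$ is multilinear, player $i$'s utility from switching to effort $t$ is, up to an additive constant,
\[
h_a(t)=a\,s_i(t)-c_i(t),\qquad\text{where } a=a_i(\be)=\mathbf{1}_{\{i\in\cC\}}\,\theta_i\,\frac{\partial F}{\partial x_i}(x_1,\dots,x_N).
\]
The coefficient $a_i(\be)$ is nonnegative, nondecreasing in $\be$, and independent of $e_i$.

For $a\ge0$, the function $h_a$ is convex between consecutive listed levels. A convex function on a closed interval attains its maximum at an endpoint, and at both endpoints if it attains it in the interior. Hence $h_a$ has a largest maximizer $b_i(a)$ on $[0,1]$, and it is a listed level. If $a'\ge a$ and $t<b=b_i(a)$, then
\[
h_{a'}(b)-h_{a'}(t)\ge h_a(b)-h_a(t)\ge0,
\]
so $t$ is not the largest maximizer of $h_{a'}$. The map $B(\be)=\bigl(b_i(a_i(\be))\bigr)_{i\in\cN}$ is therefore nondecreasing.

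Set $\be^0=(1,\dots,1)$ and $\be^{r+1}=B(\be^r)$. This sequence is nonincreasing and uses only listed levels, so within $\sum_i m_i$ steps it reaches a fixed point of $B$, which is a PNE. Every PNE $\be$ satisfies $\be\le B(\be)$, so $\be\le\be^r$ implies $\be\le B(\be)\le\be^{r+1}$. By induction, the fixed point is the greatest PNE. Each step, and the final evaluation of $W$, uses only polynomially many sums of products of listed numbers, and so takes polynomial time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conp}]
Deciding whether a Boolean formula $\varphi$ is unsatisfiable is coNP-complete~\cite{Cook}. Let $\varphi$ have $n$ variables, and set $M=2^n+1$. For $1\le j\le2^n$, let $z_j=1$ if the $j$-th assignment in lexicographic order satisfies $\varphi$, and $z_j=0$ otherwise. Let $z_0=z_M=0$. Take $T=1$ and one player with
\[
\theta=\tfrac12,\qquad F(x)=2x,\qquad s(e)=e,\qquad c\Bigl(\frac jM\Bigr)=\frac jM-\frac{z_j}{2M}.
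\]
The cost is strictly increasing, and a circuit for it can be built from $\varphi$ in polynomial time.

The empty coalition earns $0$. If the player is selected, Principal earns $e$, and the dominant equilibrium is the largest maximizer of $e-c(e)$. The optimum is thus at least $1$ exactly when $e=1$ maximizes $e-c(e)$. This function interpolates the values $\frac{z_j}{2M}$ linearly and vanishes at $1$. It is maximized there exactly when all $z_j$ are zero, that is, when $\varphi$ is unsatisfiable.
\end{proof}

\end{document}
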